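# Solvability of the triangular Toeplitz inverse singular value problem on an interval for doubling data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inverse singular value problem for compact Volterra convolution operators on complex $L^2(0,1)$, the infinite-order form of triangular Toeplitz matrices. The singular values of every nonzero operator of this kind are positive and satisfy $\sum k^{-2}\log(1/\sigma_k)<\infty$. Conversely, let a positive nonincreasing null sequence satisfy this condition and the doubling condition $\sigma_{2k}\ge\sigma_k^M$ for some $M$ and all large $k$. We prove that it is exactly the sequence of singular values of such an operator, multiplicities included.

**Keywords.** Inverse singular value problem, Toeplitz matrix, Volterra operator, Hankel operator, topological degree

**AMS subject classification.** 65F18, 47B35, 45D05

## 1 Introduction

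The inverse singular value problem (ISVP) asks for a member of a structured family with prescribed singular values. Chu [2] formulated it for affine families of matrices. Shen, Hu, Li and Yao [12] analysed Newton-type methods for the square problem with multiple and zero singular values, assuming that a solution exists. Their tests use symmetric Toeplitz matrices of increasing order, up to fixed orthogonal factors. In that family all data are attainable, by Landau's theorem [7].

We ask which data remain attainable when the order becomes infinite, for the lower triangular part of this family. Lower triangular Toeplitz matrices discretize the operators
$$(Tf)(t)=\int_0^t h(t-u)f(u)\,du,\qquad 0<t<1. \tag{1.1}$$
Let $\mathcal T$ be the set of compact operators on complex $L^2(0,1)$ that commute with the truncated right shifts (cf. [11]). It contains (1.1) for every $h\in L^1$. Given $\sigma_1\ge\sigma_2\ge\cdots\to0$, the problem is to find $T\in\mathcal T$ with
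$$\sigma_k(T)=\sigma_k\quad\text{for every }k. \tag{1.2}$$

Reversing time turns $T$ into a Hankel operator on the half-line whose kernel is supported in $[0,1]$. Without this support condition every null sequence is attained. The work of Vasyunin and Treil [14], Treil [13], Megretskii, Peller and Treil [8], and Gérard and Grellier [5] gives this and much more. Singular values of compressions to a fixed finite-dimensional model space are prescribed in [15, Theorem 3.7.10], by a degree argument. To our knowledge, (1.2) has not been solved with a prescribed bounded support.

We show that the support condition imposes the restriction
$$\sum_{k\ge1}k^{-2}\log(1/\sigma_k)<\infty, \tag{1.6}$$
which has the form familiar from quasi-analyticity [6]. Theorem 3.1 proves that (1.6) holds for every nonzero $T\in\mathcal T$. In particular, zero singular values are excluded. Theorem 5.1 proves that (1.6) is also sufficient for positive data that are *doubling*:
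$$\sigma_{2k}\ge\sigma_k^M\quad\text{for some $M$ and all large }k. \tag{1.7}$$
Multiple singular values are allowed.

Our finite approximations use a complex form of Ober's balanced parametrization [9] and balanced truncation [10]. Degree arguments for inverse eigenvalue problems go back at least to [3, 7]. Removing singular values by passing between inner functions has a precedent in [14], and the estimate in Section 3 is akin to Beurling's [1]. The main difficulty is that singular vectors of the approximations may escape to infinite frequency. We prevent this by selecting a particular part of the solution set and showing that it has nonzero degree.

## 2 Preliminaries

Write $s=x+i\xi$, and give $\mathbb H=\{x>0\}$ the hyperbolic metric $|ds|/x$. For a function on $\mathbb H$, $\|\cdot\|$ is the supremum norm. The letters $C,c$ denote positive absolute constants.

A monic polynomial $P$ is *stable* if its zeros $s_l=x_l+i\xi_l$ lie in $\mathbb H$. We then put
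$$P^\#=\prod(s+\bar s_l),\qquad B_P=P/P^\#,\qquad v_P=-\log|B_P|=\sum G(s,s_l),$$
where
$$G(s,w)=\log\Big|\frac{s+\bar w}{s-w}\Big|\le\frac{2x\operatorname{Re}w}{|s-w|^2}. \tag{2.1}$$
For $\Lambda>0$, every component of $\{v_P>\Lambda\}$ is simply connected and contains a zero of $P$.

Let $I$ be a set of $n$ indices with $\sigma_k>0$. For $z\in\mathbb H^I$ put $b_k=\sqrt{2\operatorname{Re}z_k}$, $D=\operatorname{Diag}(b_k)$ and $\Sigma=\operatorname{Diag}(\sigma_k)$, and define
$$A_{kk}=z_k,\qquad A_{jk}=\frac{b_jb_k\sigma_j}{\sigma_j+\sigma_k}\quad(j\ne k),\qquad \chi(z)=\det(s-A).$$
Then
$$A+A^*=bb^T,\qquad A\Sigma=\Sigma A^T. \tag{2.2}$$

**Lemma 2.1.**

(i) *If $\chi(z)$ is stable, the components $f_k$ of $f(t)=e^{-tA^T}b$ are orthonormal in $L^2(0,\infty)$, and $\sum\sigma_kf_k(t)f_k(u)$ depends only on $t+u$. Their Laplace transforms $\hat f_k$ are orthogonal to $\overline{B_{\chi(z)}(\bar s)}H^2$.*

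(ii) *Over the stable polynomials, $\chi$ is proper and has degree $n!$.*

*Proof.* By (2.2), $(e^{-tA^T}e^{-t\bar A})'=-ff^*$ and $f(t)^T\Sigma f(u)=b^Te^{-(t+u)A}\Sigma b$. Each $\hat f_k$ is a strictly proper fraction with denominator $\prod(s+s_l)$. This gives (i).

For (ii), multiply the off-diagonal entries of $A$ by $\tau\in[0,1]$, and let the characteristic polynomial range over a compact set of stable polynomials. The trace bounds $b$, hence the off-diagonal entries, hence $z$. If some $b_k\to0$, the limit has an imaginary eigenvalue, which is impossible. So the homotopy is proper. At $\tau=0$ the map is $z\mapsto\prod(s-z_k)$, of degree $n!$. □

For stable $\chi(z)$ write $B=B_{\chi(z)}$, $v=v_{\chi(z)}$, and
$$X=(A-s)^{-1},\quad N=DXD,\quad \phi=B\,\mathbf 1^TN\Sigma\mathbf 1,\quad \psi=B\,\mathbf 1^T\Sigma^{-1}N\mathbf 1 .$$
The functions $\phi,\psi$ are rational and bounded on $\mathbb H$.

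**Lemma 2.2.**

(i) *$B$ divides $\phi\psi-1$.*

(ii) *On the set where $\chi(z)$ is stable, $\prod_l\phi(s_l)$ has a continuous argument bounded by $\pi\binom n2+\pi$.*

(iii) *If all $x_l\ge\eta$, and $\sum_{k\ne j}b_k^2\le\mu$ for some $j$, then $\|N\|+\|DX\|\le C(1+\mu)(1+n/\eta)$ on the imaginary axis.*

*Proof.* The discriminant of $\chi(z)$ is real analytic, and is nonzero when the $\operatorname{Im}z_k$ are far apart. It therefore suffices to verify identities when the zeros are simple.

If $A^Tu_l=s_lu_l$, then $\Sigma u_l$ is an eigenvector of $A$. Since $1/B=1-b^TXb$, comparison of residues gives
$$\phi(s_l)=-\frac{b^T\Sigma u_l}{b^Tu_l}=\frac1{\psi(s_l)},$$
which proves (i).

Let $L=\det(b,Ab,\dots,A^{n-1}b)$. Since $A^T=bb^T-\bar A$, the same determinant for $A^T$ is $\pm\bar L$. Expanding $b$ in the two eigenbases yields
$$\prod\phi(s_l)=\pm\det\Sigma\cdot\bar L/L,$$
with a sign depending only on $n$.

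By (2.2), $L$ can vanish only if $A$ has an imaginary eigenvalue. The corresponding eigenspace is orthogonal to $b$ and invariant under $u\mapsto\Sigma\bar u$, hence under $\Sigma^2$. If the $\sigma_k$ are distinct, it contains a coordinate vector, which is impossible.

In that case replace $\operatorname{Im}z$ by $t\operatorname{Im}z$. Then $L$ becomes a polynomial in $t$ of degree at most $\binom n2$, without real zeros, and $L(-t)=\overline{L(t)}$. The change of its argument over $[-1,1]$ is a continuous argument of $L/\bar L$ bounded by $\pi\binom n2$. For repeated $\sigma_k$, take the limit from distinct values in a fixed order. This is legitimate because $L\neq0$ near each stable point. Thus (ii) holds.

In a lower triangular Schur form of $A$, the entries below the diagonal are $\beta_j\bar\beta_k$, with $|\beta_j|^2=2x_j$. On the axis, the corresponding entries of the resolvent have modulus $|\beta_j\beta_k|/(|s_j-s||s_k-s|)$. Hence $\|X\|\le2n/\eta$. Also
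$$X+X^*=X^*bb^TX=Xbb^TX^*,$$
so $\|b^TX\|,\|Xb\|\le\sqrt{2\|X\|}$ and $|b^TXb|\le2$. Finally $D=E+be_j^T=E^T+e_jb^T$ with $\|E\|\le2\sqrt\mu$. Substitution proves (iii). □

**Lemma 2.3.** *Let $\kappa\ge1$ and $\Lambda\ge\kappa+2$. Let $z$ range over an open set on which $\chi(z)$ is stable and $\|\phi\|\|\psi\|\le e^\kappa$.*

(i) *$|\phi\psi-1|\le\frac12$ on $\{v>\Lambda\}$.*

(ii) *Suppose that all zeros lie in one component $E$ of $\{v>2\Lambda\}$. Then $\arg\phi$ has a branch on $E$, continuous in $z$, with oscillation at most $C\kappa n/\Lambda$ and modulus at most $\pi n/2+C\kappa n/\Lambda+C$.*

(iii) *Suppose instead that $n\ge2$ and this holds for all zeros but one. Assume that the remaining zero is simple and continuous in $z$, and that $\phi$ has there a continuous argument bounded by $4\pi n$. Then the branch exists and is bounded by $Cn$.*

*Proof.* Assertion (i) follows from $|\phi\psi-1|\le(1+e^\kappa)|B|$.

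Map the component of $\{v>\Lambda\}$ containing $E$ conformally onto the unit disc, sending a point of $E$ to $0$. Then $e^\Lambda B$ becomes a Blaschke product with at most $n$ zeros $w_l$. If $E$ meets the circle of radius $r$, then
$$\Lambda\le\sum_l\log\left|\frac{1-r|w_l|}{r-|w_l|}\right|.$$
Integration against $dr/(1-r^2)$ shows that $E$ has hyperbolic radius at most $Cn/\Lambda$ in this disc. By (i), $\log\phi$ takes values in a vertical strip of width $\kappa+1$. The Schwarz lemma now bounds the oscillation.

For any local branch, $\sum\arg\phi(s_l)$ differs from the argument in Lemma 2.2(ii) by a locally constant multiple of $2\pi$. In (iii), we use the given argument for the remaining zero. Passing to the next branch changes the difference by $2\pi n'$, where $n'=n$ or $n-1$. Choose the branch for which it lies in $[0,2\pi n')$. This choice is continuous and has the stated bounds. □

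Let $P$ be stable, and let $\Delta$ be rational with $\|\Delta\|<1$. By Rouché's theorem, $B_P-\Delta$ has $\deg P$ zeros in $\mathbb H$. Denote by $Q(P,\Delta)$ the monic polynomial with these zeros. The maximum principle gives
$$1-\|\Delta\|\le\big|(B_P-\Delta)/B_{Q(P,\Delta)}\big|\le1+\|\Delta\|. \tag{2.3}$$

Now let $I'=I\cup J$ be a disjoint union and $z=(z^1,z^2)$. Subscripts $1,2$ refer to the two blocks, whose polynomials $P_1,P_2$ are assumed stable. Let $\Gamma_{12},\Gamma_{21}$ be the off-diagonal blocks of $(\sigma_j/(\sigma_j+\sigma_k))$. Block elimination gives, on the axis,
$$\chi(z)=P_1P_2\mathcal D,\qquad \mathcal D=\det(\mathrm{Id}-N_2\Gamma_{21}N_1\Gamma_{12}), \tag{2.4}$$
$$N=\begin{pmatrix}\mathrm{Id}&N_1\Gamma_{12}\\N_2\Gamma_{21}&\mathrm{Id}\end{pmatrix}^{-1}\begin{pmatrix}N_1&0\\0&N_2\end{pmatrix}, \tag{2.5}$$
$$(\hat f^{I'}_k-\hat f^{I}_k)_{k\in I}=-(s+A_1^T)^{-1}D_1\Gamma_{21}^TD_2\,(\hat f_k^{I'})_{k\in J}. \tag{2.6}$$

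**Lemma 2.4.** *Let $z$ range over an open set where $|\mathcal D-1|<\frac12$ on the axis. Then $\chi(z)$ is stable, and*
$$\Delta_z:=\frac{\chi(z)-P_1P_2}{\chi(z)^\#}$$
*equals $B_1B_2(\mathcal D-1)/\bar{\mathcal D}$ on the axis. For stable $P$, the equations $\chi(z)=P$ and $P_1P_2=Q(P,\Delta_z)$ have the same solutions and the same local degrees.*

*Proof.* The first assertions follow from (2.4) and Rouché's theorem.

The map $P\mapsto Q(P,\Delta)$ is injective. Indeed, if $P$ and $\tilde P$ of degree $n$ have the same image, then $P\tilde P^\#-\tilde PP^\#$ has $n$ zeros in $\mathbb H$. It also vanishes at their reflections and has degree less than $2n$, so it is zero.

Since $Q(\chi(z),\Delta_z)=P_1P_2$, the maps $Q(\chi(z),\tau\Delta_z)-Q(P,\tau\Delta_z)$ form a homotopy between the two equations with a fixed zero set. □

## 3 A necessary condition

**Theorem 3.1.** *If $T\in\mathcal T$ is nonzero, then all $\sigma_k(T)$ are positive and satisfy (1.6).*

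*Proof.* Let $V$ be the integration operator. Then $TV$ is convolution with $h=T1\ne0$, and $\sigma_k(TV)\le\sigma_k(T)$. After removing a delay, dilating and scaling, we may assume that $T$ is given by (1.1), with $\|h\|_1\le1$ and $0\in\operatorname{supp}h$.

The Laplace transform $\hat h$ is bounded by $1$ and has no factor $e^{-as}$ with $a>0$. It is entire, so its canonical factorization [4, Chapter II] gives
$$-\log|\hat h(s)|=\int g(s,w)\,d\mu(w),\qquad\int\frac{d\mu(w)}{1+|w|^2}<\infty .$$
Here $\mu$ has mass $2\operatorname{Re}w$ at each zero $w\in\mathbb H$, and density $-\pi^{-1}\log|\hat h|$ on the axis. The kernel satisfies $0\le g\le x/|s-w|^2$ and $\int g\,d\xi\le\pi$.

Put $m(R)=\mu\{|w|\le4R\}$ and $y=y(R)=3+8\pi m(R)/R$. For large $R$ we have $y\le R$, and
$$\int_{-R}^R-\log|\hat h(y+i\xi)|\,d\xi\le\pi m(R)+8Ry\int_{|w|>4R}\frac{d\mu}{|w|^2}.$$
Hence $|\hat h(y+i\xi)|\ge e^{-y/4}$ on a subset of $[-R,R]$ of measure at least $R$. Take $R=4\pi k$. By averaging, this subset contains $k$ points $\xi_l$ that are congruent modulo $4\pi$.

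Let $s_l=y+i\xi_l$ and $f=\sum c_le^{s_lt}$. Then
$$Tf(t)=\sum c_l\hat h(s_l)e^{s_lt}-\int_t^1h(u)f(t-u)\,du .$$
The last term has norm at most $\|f\|_{L^2(-1,0)}=e^{-y}\|f\|$. The first has norm at least $e^{-y/2}e^{-y/4}\|f\|$, by Parseval's identity on $[0,\frac12]$, where the weight $e^{yt}$ varies by the factor $e^{y/2}$.

Therefore $\sigma_k(T)\ge e^{-y(4\pi k)}$ for large $k$. Finally,
$$\sum k^{-3}m(4\pi k)\le C\int\frac{d\mu}{1+|w|^2}<\infty ,$$
which gives (1.6). □

## 4 Admissible polynomials and their factorization

Assume now that the data are positive and satisfy (1.6) and (1.7). After scaling and enlarging the integer $M$, the numbers $t_k=\log(1/\sigma_k)$ satisfy $t_k\ge1$ and $t_{2k}\le Mt_k$ for all $k$. Their counting function $\nu(y)=\#\{k:t_k\le y\}$ satisfies
$$\nu(My)\ge2\nu(y),\qquad\int^\infty\frac{dy}{\nu(y)}<\infty .$$

Fix a large integer $K$. The interval $(K^m,MK^m]$ contains at least $\nu(K^m)$ of the $t_k$. By the pigeonhole principle there are $Y_m\in[K^m,MK^m]$ and a set $J_m$ of indices such that
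$$t_k\in[Y_m,(1+1/K)Y_m]\quad(k\in J_m),\qquad|J_m|=\min\{\lfloor\nu(K^m)/(MK)\rfloor,K^{2m}\}.$$
Put $R_m=\pi|J_m|$ and $\delta_m=Y_{m+1}/R_m$. Then $\sum\delta_m<\infty$.

We use only $m\ge m_0$. From now on, $o(1)$ denotes a quantity that can be made uniformly as small as required by choosing first $K$ and then $m_0$ large. Thus
$$Y_m=o(Y_{m+1}),\quad R_m=o(R_{m+1}),\quad\log R_{m+1}=o(Y_m),\quad KM\sum_{l\ge m}\delta_l=o(1). \tag{4.1}$$

We exhaust the indices by an increasing chain of finite sets, called *states*. The first is $J_{m_0}$. A state has *stage* $m$ if the last cluster it contains is $J_m$. There are two kinds of step.

- A *cluster step* adjoins $J_{m+1}$.
- An *insertion* adjoins one index $j$ that belongs to no cluster and has $t_j\le Y_m$. A large $q\ge m$ is then chosen, and $j$ is called *pending* through stage $q$. The next insertion occurs after stage $q+1$.

Every index outside the clusters is eventually inserted. A state of stage $m$ has $(1+o(1))|J_m|$ elements. Its *tolerance* is $\varepsilon_I=2C_0\sum_{l\ge m}\delta_l$, reduced by $C_0\delta_m$ if an index is pending. Here and below, $C_0$ is a large and $c_0$ a small absolute constant.

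Let $I$ have stage $m$, and let $P$ be stable of degree $|I|$. If an index is pending, the highest zero $s_*=x_*+i\xi_*$ of $P$ is called *exceptional*. All other zeros are *ordinary*, and $P^\circ$ is the factor formed from them. The *centre* $\zeta=\zeta(P)$ is the real solution of
$$\sum_{\text{ordinary}}\arctan\frac{\zeta-\xi_l}{x_l}=0 .$$
With $Y=Y_{m+1}$, $R=R_m$ and $\varepsilon=\varepsilon_I$, we call $P$ *admissible* if the following hold.

- **(A1)** The ordinary zeros satisfy $x_l>(0.8-\varepsilon)Y$, $|s_l-i\zeta|<(2+\varepsilon)R$, and $\sum x_l<(2+\varepsilon)YR$.
- **(A2)** $|v_P(s)-x|<\varepsilon x$ for $1\le x\le Y/2$ and $|\xi-\zeta|\le(0.95-\varepsilon)R$.
- **(A3)** The ordinary zeros and $R+i\zeta$ lie in one component of $\{v_P>(1-\varepsilon)c_0Y\}$.
- **(A4)** If an index is pending, $|\log(x_*/Y_{q+1})|<\frac12+\varepsilon$ and $\xi_*-\zeta>(1-\varepsilon)R_{q+1}/20+R$.

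The set $\mathcal P_I$ of admissible polynomials is open and invariant under vertical translation. If an index is pending, (2.1), (A1) and (A4) give
$$v_{P^\circ}\le C\delta_qY_{m+1}=o(Y_m)\quad\text{on }\ \Pi=\{0<x<3x_*,\ |\xi-\xi_*|<3x_*\}. \tag{4.2}$$
Outside $\Pi$ we have $G(\cdot,s_*)\le C$.

If no index is pending, $\mathcal P_I$ is nonempty. Take as zeros $|I|$ consecutive points of $Y+2\pi i\mathbb Z$. The Blaschke product over the whole lattice has modulus $|e^{-s}-e^{-Y}|/|1-e^{-Y-s}|$. By (2.1), the omitted zeros contribute at most $C\delta_mx$ in the region of (A2). Condition (A1) is clear. For (A3), summing $G$ gives $v_P\ge cY$ on the segment containing the zeros and on the segment from $Y+i\zeta$ to $R+i\zeta$.

For the rest of this section, fix a cluster step $I\to I'$ from stage $m$. Put
$$Y=Y_{m+1},\quad R=R_m,\quad Y'=Y_{m+2},\quad R'=R_{m+1}.$$
There are three cases:

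- **(a)** no index is pending;
- **(b)** an index is pending in both states;
- **(c)** an index is pending in $I$ only.

Let $P\in\mathcal P_{I'}$, and measure $\xi$ from $\zeta(P)$. Write $\theta=B_P$ and $\mathcal C=\{s\in\mathbb H:|s|\le0.8R'\}$. On the zero-free strip $0\le x\le3Y$, fix the branch with
$$\arg\theta(i\xi)=\pi e-2\sum_l\arctan\frac{\xi-\xi_l}{x_l},$$
where $e\in\{0,1\}$ is the parity of $\deg P$. This branch is continuous in $P$.

For $|\xi|\le0.9R'$, (A2) shows that $v_P\le2$ when $x\le1$, and that $|\theta'/\theta|\le C$ when $x\le2$. Gradient estimates for $v_P-x$ then give
$$v_P=x+o(x),\quad\theta'/\theta=-1+o(1),\quad\arg\theta=-\xi+o(R')\qquad(2\le x\le3Y). \tag{4.3}$$
The minimum principle in $\{x>Y'/2\}$ gives $v_P\ge cY'$ on that part of $\mathcal C$. Together with (A2), this yields
$$v_P\ge1.9Y\quad\text{on }\mathcal C\cap\{x\ge2Y\}. \tag{4.4}$$

Let $\Delta$ be rational with $\|\Delta\|\le e^{-Y+o(Y)}$. Every zero of $Q(P,\Delta)$ has $v_P\ge Y-o(Y)$, so those in $\mathcal C$ have $x\ge0.9Y$. In case (b), (4.2) and Rouché's theorem show that exactly one zero lies in the box $\Pi$ of $P$. Its hyperbolic distance from the exceptional zero of $P$ is at most $e^{-Y+o(Y)}$.

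Let $P_1,P_2$ be stable of degrees $|I|$ and $|J_{m+1}|$. Consider a disc
$$U=\{|s-i\xi_0|<\rho\},\qquad|\xi_0|<0.6R',\quad R/2<\rho<2R. \tag{4.5}$$
We say that $U$ *separates* $P_1$ and $P_2$ if:

- it contains the ordinary zeros of $P_1$ and no zero of $P_2$;
- $|B_1B_2|>e^{-2Y}$ on $\partial U\cap\overline{\mathbb H}$;
- in case (b), the exceptional zero $s_*$ of $P_1$ lies in the box $\Pi$ of $P$;
- in case (c), $x_*<2Y$ and $R'/25<\xi_*-\xi_0<R'/7$.

Let $\Omega$ be the set of points with $x\ge0.6Y$ at hyperbolic distance at most $1$ from the geodesic $\partial U\cap\mathbb H$. It is hyperbolically convex.

We say that strict conditions hold *with room* if they follow from uniform non-strict bounds, and therefore survive limits.

**Lemma 4.1.** *Suppose that $Q(P,\Delta)=P_1P_2$ and that $U$ separates the factors. Then:*

(i) *$\rho=R+o(R)$ and $\zeta(P_1)=\xi_0+o(R)$. The polynomial $P_1$ satisfies (A1)–(A3) for $I$ with room, and also (A4) in case (b).*

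(ii) *The zeros of $P_2$ satisfy $x\ge1/R'$ and $|s|\le R'^2$.*

(iii) *$v_{P_1^\circ},v_2\ge2c_0Y$ on $\Omega$. One component of $\{v_2\ge2c_0Y\}$ contains $\Omega$ and all zeros of $P_2$, and also $s_*$ in case (c).*

*Proof.* Write $v_1^\circ=v_{P_1^\circ}$. Let $\beta$ be the harmonic measure in $\mathbb H$ of the vertical diameter of $U$. It equals $\frac12$ on the semicircle, so the maximum principle gives
$$v_2\le4Y(1-\beta)\ \text{ in }U,\qquad v_1^\circ\le4Y\beta\ \text{ outside }U. \tag{4.6}$$
By (2.3) and (A2),
$$v_1+v_2=v_P+O(e^{-Y/3})\qquad(x\le Y/2,\ |\xi|\le0.9R'). \tag{4.7}$$

Consider the segment $x=Y/2$, $|\xi|\le0.9R'$, and delete the points within $CY$ of the ends of the diameter. An exceptional zero contributes only $O(1)$ there. Hence (4.6) and (4.7) give $v_1^\circ\ge Y/5$ on the part inside $U$, and $v_2\ge Y/5$ on the part outside. Define
$$\mathcal C_1=\Omega\cup(U\cap\{x\ge0.6Y\}),\qquad\mathcal C_2=\Omega\cup\big((\mathcal C\setminus U)\cap\{x\ge0.6Y\}\big).$$
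For $s\in\mathcal C_1$ or $\mathcal C_2$, the corresponding part contains an interval of length $cx$ within distance $Cx$ of $s$. Its harmonic measure in $\{x>Y/2\}$ is therefore at least $c$. Superharmonicity gives, for $c_0$ small enough,
$$v_1^\circ\ge2c_0Y\ \text{ on }\mathcal C_1,\qquad v_2\ge2c_0Y\ \text{ on }\mathcal C_2. \tag{4.8}$$

Put $g(\xi)=\sum2x_l/(x_l^2+(\xi-\xi_l)^2)$, summed over the zeros of $P_1^\circ$. Since $x_l\ge0.9Y$, we have $g(\xi)=(1+o(1))v_1^\circ(1+i\xi)$. By (4.6) and (4.7),
$$\|g-1_{[\xi_0-\rho,\xi_0+\rho]}\|_{L^1}=o(R)+O(Y\log(R/Y))=o(R).$$
The mass of $g$ is $2\pi\deg P_1^\circ$, and its median is $\zeta(P_1)$. This proves the estimates for $\rho$ and $\zeta(P_1)$.

Letting $s\to+\infty$ in (4.6) gives $\sum x_l\le4Y\rho/\pi$, so (A1) holds. For $1\le x\le Y/2$ and $|\xi-\zeta(P_1)|\le0.96R$, (4.6) and (4.7) give
$$|v_1-x|\le(\varepsilon_{I'}+C\delta_m)x .$$
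Since $\varepsilon_I\ge\varepsilon_{I'}+C_0\delta_m$, this proves (A2) if $C_0$ is large. Condition (A3) follows from (4.8). In case (b), the centre moves by at most $0.7R'$ and the exceptional zero by at most $e^{-Y/2}Y_{q+1}$. Hence (A4) holds. This proves (i).

At a zero of $P_2$ we have $v_{P^\circ}\ge Y/2$. By (2.1) and (A1), $v_{P^\circ}\le CxR'/Y'$ for $x\le1$, and $v_{P^\circ}\le CY'R'/|s|$ for $|s|\ge5R'$. This proves (ii).

By (A3), one component $W$ of $\{v_P>0.7Y\}$ contains all ordinary zeros of $P$. The only possible other component lies in $\Pi$, and $W$ avoids $\Pi$ by (4.2). Thus $W$ meets $\mathcal C$ and contains the zeros of $P_2$.

On $W\setminus\mathcal C$ we have $v_1+v_2\ge0.6Y$ by (2.3), and $v_1=o(Y)$ by (4.6). Hence $v_2\ge Y/2$ there. A path in $W$ from outside $\mathcal C$ first meets $\mathcal C$ in the connected set $\mathcal C_2$. This set also contains the zeros of $P_2$ in $\mathcal C$, and contains $s_*$ in case (c). Together with (4.8), this proves (iii). □

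**Lemma 4.2.** *Let $U$ satisfy (4.5), and suppose also that $|\Delta|=e^{-Y+o(Y)}$ on $\Omega$. Put $Q=Q(P,\Delta)$.*

(i) *One can change $\xi_0$ and $\rho$ by $O(1)$, keeping the same zeros of $Q$ inside, so that $|B_Q|\ge e^{-Y-o(Y)}$ on the new semicircle.*

(ii) *$Q$ has a unique highest zero $w$ in $U$. It is simple, and $w=Y+i(\xi_0+\rho)+o(Y)$.*

(iii) *If $p=\rho+i\xi_0+o(R)$, then $\arg\Delta$ changes by $o(R)$ along the geodesic from $p$ to $w$.*

*Proof.* Let $\Omega'$ be defined like $\Omega$, with $0.7Y$ and $\frac12$ in place of $0.6Y$ and $1$. Gradient estimates give $|\Delta'/\Delta|=o(Y)/x$ on $\Omega'$. The geodesic in (iii) lies in $\Omega'$ and has length $O(\log(R/Y))$, so (iii) follows from (ii).

Put $F=\log\theta-\log\Delta$ in the two rectangles
$$0.7Y\le x\le2Y,\qquad|\xi-(\xi_0\pm\rho)|\le Y/5 .$$
By (4.3), $F'=-1+o(1)$ and $\operatorname{Re}F=Y-x+o(Y)$. The zeros of $Q$ in each rectangle are the points where $F\in2\pi i\mathbb Z$. They are simple and lie on the nearly vertical arc $\operatorname{Re}F=0$, with spacing $2\pi+o(1)$.

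In these rectangles the semicircle has slope $o(1)$, so it crosses each arc once. At all other points within Euclidean distance $o(Y)$ of the semicircle, one of $\theta,\Delta$ dominates the other, by (4.3) and (4.4). There $|\theta-\Delta|\ge e^{-Y-o(Y)}$. This proves (ii).

On each arc, choose the point with $F\in\pi i+2\pi i\mathbb Z$ between the last zero inside $U$ and the next zero. Take the circle through these two points with centre on the imaginary axis. Along it, in either rectangle, $\operatorname{Im}F$ differs from an odd multiple of $\pi$ by $o(1)|\operatorname{Re}F|$. Hence $|e^F-1|\ge\frac12$, and (i) follows from (2.3). □

## 5 Solvability

**Lemma 5.1.** *The numbers $q$ can be chosen so that every state $I$, of stage $m$, has an open set $\mathcal G_I\subset\mathbb H^I$ with the following properties.*

(i) *$\chi:\mathcal G_I\to\mathcal P_I$ is proper and has nonzero degree over every point.*

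(ii) *If $I'$ follows $I$ and $z\in\mathcal G_{I'}$, then $z|_I\in\mathcal G_I$ and $\|f_k^{I'}-f_k^I\|_{L^2}\le2^{-m}$ for $k\in I$. The two centres differ by at most $0.6R_{m+1}$ in a cluster step, and by at most $1$ in an insertion.*

(iii) *If $j$ is pending, then on $\mathcal G_I$ we have $\sum_{k\ne j}b_k^2\le R_m^4$, and $\phi(s_*)$ has a continuous argument bounded by $4\pi|I|$.*

*Proof.* For the first state take $\mathcal G_I=\chi^{-1}(\mathcal P_I)$ and use Lemma 2.1(ii). Suppose that $\mathcal G_I$ has been constructed.

*Cluster step.* Let $\mathcal O$ be the open set of pairs $(P,z)$ with $P\in\mathcal P_{I'}$ and $z^1\in\mathcal G_I$ that satisfy the following conditions, in coordinates with $\zeta(P)=0$:

- the zeros of $P_2$ have $x>1/(2R')$ and $|s|<2R'^2$;
- some disc separates $P_1$ and $P_2$;
- one component of $\{v_2>c_0Y\}$ contains the zeros of $P_2$, the point $p=R+i\zeta(P_1)$, and in case (c) also $s_*$.

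On $\mathcal O$, Lemma 2.2(iii) bounds $N_1$, $N_2$ and $D_1X_1$ by $e^{o(Y)}$ on the axis. Moreover, $\sigma_k=e^{o(Y)}$ on $I$ and $\sigma_k=e^{-Y+o(Y)}$ on $J_{m+1}$. Consequently
$$\|\phi_1\|,\|\psi_1\|\le e^{o(Y)},\qquad\|\phi_2\|\le e^{-Y+o(Y)},\qquad\|\psi_2\|\le e^{Y+o(Y)},$$
$$\Gamma_{12}=\mathbf 1\mathbf 1^T+O(e^{-Y+o(Y)}),\qquad\Gamma_{21}=\Sigma_2\mathbf 1\mathbf 1^T\Sigma_1^{-1}+O(e^{-2Y+o(Y)}).$$
Expand (2.4) to first order and (2.5) to order zero. Lemma 2.4 and the maximum principle give
$$\|\Delta_z+\psi_1\phi_2\|\le e^{-2Y+o(Y)},\qquad\|\phi-B_2\phi_1\|\le e^{-Y+o(Y)}. \tag{5.1}$$
Also, (2.6) gives $\|f_k^{I'}-f_k^I\|\le e^{-Y+o(Y)}\le2^{-m}$.

Apply Lemma 2.3 to both blocks, with $\Lambda=c_0Y/4$ and $\kappa=o(Y)$. By (5.1),
$$|\Delta_z|=e^{-Y+o(Y)}\quad\text{wherever }v_1,v_2>c_0Y/2. \tag{5.2}$$
We also obtain continuous logarithms of $\Delta_z(p)$ and, in case (c), of $\Delta_z(s_*)$. Since $\pi|J_{m+1}|/2=R'/2$ and $R=o(R')$, they satisfy
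$$|\arg\Delta_z(p)|\le R'/2+o(R'),\qquad\arg\Delta_z(s_*)-\arg\Delta_z(p)=o(R'). \tag{5.3}$$
For the second relation we used $\psi_1(s_*)=1/\phi_1(s_*)$ and the inductive assertion (iii).

We now deform $\Delta_z$ to the constant $e^{-Y}$. For $0\le\tau\le1$, let $E_\tau=\Delta_z\circ\gamma_\tau$, where
$$\frac{\gamma_\tau(s)-p}{\gamma_\tau(s)+\bar p}=(1-\tau)\frac{s-p}{s+\bar p}.$$
For $1\le\tau\le2$, let $E_\tau$ be the constant whose logarithm moves linearly from $\log\Delta_z(p)$ to $-Y$.

In cases (a) and (b), put $\Delta_\tau=E_\tau$. In case (c), put
$$\Delta_\tau=E_\tau+(e_\tau-E_\tau(s_*))\frac{B_{P_1^\circ}}{B_{P_1^\circ}(s_*)}.$$
Here $e_\tau=\Delta_z(s_*)$ for $\tau\le1$, after which $\log e_\tau$ moves linearly to $-Y$. By (4.2), $\|\Delta_\tau\|\le e^{-Y+o(Y)}$ in every case.

Let $Z\subset\mathcal O\times[0,2]$ be the solution set of
$$P_1P_2=Q(P,\Delta_\tau). \tag{5.4}$$
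At a point of $Z$, Lemma 4.1 applies. In particular $p\in\Omega$, so $\gamma_\tau(\Omega)\subset\Omega$ by convexity. By (5.2), $|E_\tau|=e^{-Y+o(Y)}$ on $\Omega$. The correction in case (c) is at most $e^{-(1+2c_0)Y+o(Y)}$ there. Hence Lemma 4.2 applies to $\Delta_\tau$.

Let $w$ be the highest ordinary zero of $P_1$. Take the branch of $\log\Delta_\tau(p)$ nearest to $\log E_\tau(p)$, and continue it along the geodesic to $w$. The integers
$$\ell=\frac{\log\theta(w)-\log\Delta_\tau(w)}{2\pi i},\qquad\ell_*=\frac{\log\theta(s_*)-\log e_\tau}{2\pi i}\quad\text{(case (c) only)}$$
are locally constant on $Z$. Let $Z_0$ be the relatively open and closed subset where $\ell=0$ and, in case (c), $\ell_*=-\lfloor R'/(16\pi)\rfloor$.

By (4.3), (5.3) and Lemma 4.2, on $Z_0$ we have
$$|\xi_0|\le R'/2+o(R'),$$
and in case (c),
$$x_*=Y+o(Y),\qquad\xi_*-\xi_0=R'/8+o(R').$$
Together with Lemmas 4.1 and 4.2(i), these bounds show that $P_1$ is admissible with room, and that the three conditions defining $\mathcal O$ hold with room.

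Suppose that $P$ converges in $\mathcal P_{I'}$ along a sequence in $Z_0$. Then $P_1$ and $P_2$ have subsequential limits that satisfy the same conditions. By induction and Lemma 2.1(ii), the parameters $z^1,z^2$ also subconverge, with $z^1$ remaining in $\mathcal G_I$. Thus $Z_0$ is proper over $\mathcal P_{I'}$. For fixed $P$, the degree of (5.4) on the slices of $Z_0$ is therefore independent of $\tau$.

At $\tau=2$ the right side of (5.4) is the fixed polynomial $Q(P,e^{-Y})$. By (4.3) and (4.4), its zeros in $\mathcal C$ are simple and lie on one nearly vertical arc, with consecutive integer labels. The prescribed labels force a unique factorization $P_1^*P_2^*$:

- the ordinary zeros of $P_1^*$ are consecutive, and the highest has label $0$;
- the exceptional zero is the one in $\Pi$ in case (b), and the one with label $\ell_*$ in case (c).

Conversely, Lemma 4.2 supplies a separating disc for this factorization. Lemma 4.1 and the position of $s_*$ give the remaining conditions. So the slice is exactly
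$$\big(\mathcal G_I\cap\chi^{-1}(P_1^*)\big)\times\chi^{-1}(P_2^*).$$
The factors are coprime, so multiplication of monic polynomials is locally biholomorphic there. The degree is $|J_{m+1}|!$ times the degree of $\chi|_{\mathcal G_I}$ over $P_1^*$, and is nonzero.

Define $\mathcal G_{I'}=\{z:(\chi(z),z,0)\in Z_0\}$. Lemma 2.4 shows that this set is open and satisfies (i). We have also proved (ii).

It remains to prove (iii) in case (b). The bound on $\sum_{k\ne j}b_k^2$ follows from Lemma 4.1(ii) and the trace of $A_2$. By (4.2), (2.3) and the minimum modulus principle near $s_*$, we have $|B_2(s_*)|\ge e^{-o(Y)}$. Also $|\phi_1(s_*)|\ge1/\|\psi_1\|$. Hence (5.1) and the Schwarz lemma show that the value of $\phi$ at the exceptional zero of $P$ is
$$(1+o(1))B_2(s_*)\phi_1(s_*).$$
No factor $(s_*-s_l)/(s_*+\bar s_l)$ of $B_2(s_*)$ is positive, because $P_2$ has no zero in $\Pi$. Taking the argument of each factor in $(0,2\pi)$ proves (iii).

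*Insertion.* Here $J=\{j\}$. Constants may now depend on $I$ and $j$, and all limits are uniform as $q\to\infty$. Consider the open set where
$$z^1\in\mathcal G_I,\qquad|\log(\operatorname{Re}z_j/Y_{q+1})|<1,\qquad\operatorname{Im}z_j-\zeta(P_1)>R_{q+1}/40. \tag{5.5}$$
By (A1) and the Schur form used in Lemma 2.2, on the axis
$$\|X_1\|+\|N_1\|\le\frac{C_I}{1+|\xi-\zeta(P_1)|}.$$
The scalar $N_2=2\operatorname{Re}z_j/(z_j-i\xi)$ is bounded by $2$, and tends to zero for bounded $\xi-\zeta(P_1)$. Hence $\sup\|N_1\||N_2|\to0$, and $\|\Delta_z\|\to0$.

Use the homotopy $P_1P_2=Q(P,\tau\Delta_z)$ for $P\in\mathcal P_{I'}$. The degree of $P$ is fixed. Rouché's theorem therefore matches the zeros of the right side with those of $P$, at hyperbolic distances tending to zero. Comparison of real parts shows that $z_j$ is matched with the exceptional zero. Thus $P_1-P^\circ\to0$ after centring, while $G(\cdot,s_*)\to0$ on bounded sets. The component in (A3) stays bounded, by (4.2).

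Since $\varepsilon_I-\varepsilon_{I'}=C_0\delta_m$ is independent of $q$, both $P_1\in\mathcal P_I$ and (5.5) hold with room for large $q$. The homotopy is therefore proper. At $\tau=0$ the equations are $P_1=P^\circ$ and $z_j=s_*$, which have nonzero degree. Let $\mathcal G_{I'}$ consist of the points of (5.5) with $\chi(z)\in\mathcal P_{I'}$. Lemma 2.4 gives (i).

By (2.5), $|b_j\hat f_j(-i\xi)|\le C_I|N_2(i\xi)|$. So (2.6) tends to zero in $L^2$, which gives (ii) for large $q$. Finally, (2.5) gives
$$\|\phi-B_2\phi_1-B_1\phi_2\|\to0,\qquad\phi_2(s)=-\frac{\sigma_jb_j^2}{s+\bar z_j}.$$
Hence $\phi(s_*)\to-\sigma_j$. This and (A1) prove (iii). □

**Theorem 5.1.** *Let $\sigma_1\ge\sigma_2\ge\cdots>0$ tend to zero and satisfy the doubling condition (1.7). Then (1.2) has a solution $T\in\mathcal T$ if and only if (1.6) holds.*

*Proof.* Necessity is Theorem 3.1. For sufficiency, take an exhausting sequence of states $I_r$ without pending indices. Each $\mathcal P_{I_r}$ is nonempty, so Lemma 5.1 provides $z^r\in\mathcal G_{I_r}$.

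Add a common imaginary constant to the coordinates of $z^r$ so that its restriction to the first state has centre $0$. This modulates all the $f_k$ and preserves the estimates in Lemma 5.1(ii). The restriction to a state of stage $m$ then has centre of modulus at most $0.7R_m$.

For a fixed state without a pending index, (A1) and Lemma 2.1(ii) put these restrictions in a compact set of stable parameters. Pass to a diagonal subsequence. The errors in Lemma 5.1(ii) are summable, so $f_k^{I_r}$ converges in $L^2(0,\infty)$ for every $k$. The limits $f_k$ are orthonormal.

By (A2), a further subsequence of $B_{\chi(z^r)}$ converges locally uniformly to a unimodular multiple of $e^{-s}$. The orthogonality in Lemma 2.1(i) passes to the limit, since the $\hat f_k^{I_r}$ converge strongly. Thus $\hat f_k\perp e^{-s}H^2$, that is, every $f_k$ is supported in $[0,1]$.

Since $\sigma_k\to0$, the Hankel operators of Lemma 2.1(i) converge in norm to
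$$Hg=\sum_k\sigma_kf_k\int_0^\infty f_k(u)g(u)\,du .$$
This operator has exactly the singular values $\sigma_k$. It satisfies $HS_u=S_u^*H$ for the right shifts $S_u$, and it acts in $L^2(0,1)$. Therefore $(Tg)(t)=(Hg)(1-t)$ defines a solution in $\mathcal T$. □

**Corollary 5.1.** *Let $(\sigma_k)$ be any positive nonincreasing null sequence. There is a nonzero $T\in\mathcal T$ with $\sigma_k(T)\le\sigma_k$ for all $k$ if and only if (1.6) holds.*

*Proof.* Necessity is Theorem 3.1. Conversely, scale so that $t_k\ge1$, and put $\tilde t_k=\sup_lt_l\min(1,k/l)^2$. This sequence is nondecreasing, $\tilde t_k\ge t_k$, and $\tilde t_{2k}\le4\tilde t_k$. Also
$$\tilde t_k/k^2\le C\sum_{l\ge k}t_l/l^3,$$
so $\sum\tilde t_k/k^2<\infty$. Apply Theorem 5.1 to $e^{-\tilde t_k}$. □

## 6 Conclusions

On an interval, the two degeneracies considered in [12] behave differently. A zero singular value forces $T=0$. Multiple singular values cause no obstruction within the doubling class, where solvability is decided by (1.6) alone. For example:

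- every nonincreasing sequence comparable to $k^{-\alpha}$, $\alpha>0$, is attained;
- the sequence $e^{-k^\alpha}$, $\alpha>0$, is attained exactly when $\alpha<1$;
- a nonincreasing sequence equal to $\exp(-k/\log^\beta k)$ for large $k$ is attained exactly when $\beta>1$.

Two restrictions remain. The doubling condition was used to select the clusters $J_m$, and we do not know whether it can be removed from Theorem 5.1. The construction also uses complex parameters, and we have not proved that a solution can be chosen real.
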